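\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\nVar}{\#\mathrm{Var}}
\newcommand{\SAT}{\textup{LTL-SAT}}
\newcommand{\MC}{\textup{LTL-MC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\acc}{\mathit{acc}}

\title{Short Proofs that LTL Fragments are Hard\\ for Standard Parameterisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"uck and Meier proved parameterised lower bounds for satisfiability and model checking of LTL fragments, with temporal depth and formula treewidth or pathwidth as parameters. We derive these bounds from textbook problems and one elementary lemma on pathwidth. The proofs also give more: with any of the operators $\F$, $\G$, $\U$, satisfiability is NP-hard and model checking is coNP-hard already at constant temporal depth and constant formula pathwidth. We also correct two side statements of the original classification.
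\end{abstract}

\section{Introduction}

Parameterised complexity asks whether a hard problem becomes feasible when some measure of its input is small. Hardness for W[1] is evidence against a runtime of the form $f(k)\cdot n^{O(1)}$, where $k$ is the measure and $n$ the input length. Hardness for para-NP or para-PSPACE says more, namely that the problem is hard even when $k$ is bounded by a constant.

Linear Temporal Logic (LTL) is a standard language for specifying the runs of a program. Natural measures of a formula $\varphi$ are its temporal depth $\td$, its number of variables $\nVar$, and the treewidth $\tw_\varphi$ and pathwidth $\pw_\varphi$ of its syntax graph. L\"uck and Meier~\cite{LM} classified the operator fragments of LTL under these measures. Their main result consists of five lower bounds, each of which also holds with treewidth in place of pathwidth. We prove all five, in the following stronger forms. Here $\sigma$ is the pathwidth plus the branching degree of the input structure.

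\begin{center}\small
\begin{tabular}{llllll}
\toprule
Problem & \multicolumn{2}{l}{Parameter and bound in \cite{LM}} & \multicolumn{2}{l}{Parameter and bound here} & Thm.\\
\midrule
$\SAT(\F)$ & $\td+\pw_\varphi$ & W[1] & $\td+\pw_\varphi$ & para-NP & \ref{thm:sat}\\
$\MC(\X)$ & $\td+\pw_\varphi$ & coW[1] & $\td+\pw_\varphi$ & coW[2] & \ref{thm:x}\\
$\MC(\F)$ & $\td+\pw_\varphi$ & coW[1] & $\td+\pw_\varphi+\sigma$ & para-coNP & \ref{thm:f}\\
$\MC(\X,\F)$ & $\pw_\varphi$ & para-PSPACE & $\nVar+\pw_\varphi+\sigma$ & para-PSPACE & \ref{thm:xf}\\
$\MC(\U)$ & $\td+\pw_\varphi$ & para-PSPACE & $\td+\pw_\varphi+\sigma$ & para-PSPACE & \ref{thm:u}\\
\bottomrule
\end{tabular}
\end{center}

All five proofs produce a conjunction of small formulas in which, apart from a few global variables, only nearby conjuncts share a variable. Such a conjunction has small pathwidth (Lemma~\ref{lem:local}). In satisfiability, two global variables can carry a whole truth assignment over time, and every clause reads it with private variables. In model checking, the information that would raise the width can be put into the labels of the structure, or be bounded by fixing a Turing machine in advance.

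The other entries of the classification are collected in four propositions, on which the five theorems do not depend. Two statements of~\cite{LM} need correction. Its Theorem~20, that $\SAT(\X)$ is fixed-parameter tractable for width alone, fails unless $\mathrm{P}=\mathrm{NP}$. The cases of its Theorem~30 without $\U$, on model checking at bounded temporal depth, fail unless $\mathrm{NP}=\mathrm{PSPACE}$. Propositions~\ref{prop:satx} and~\ref{prop:upper} replace them.

\subsection{Related Work}

For satisfiability, the proof in~\cite{LM} starts from Praveen's partitioned weighted satisfiability problem~\cite{Pra} and implements counters by a formula in eight parts. Its correctness and its width bound are deferred to a thesis. The later article of L\"uck, Meier and Schindler~\cite{LMS} also reports W[1]-hardness. For model checking, \cite{LM} uses two tiling problems and builds path-decompositions for the individual formulas. We need neither weighted satisfiability nor tilings.

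The logical ingredients of our reductions are known. Sistla and Clarke~\cite{SC} represented assignments as runs of a layered structure, and computations as runs of a cyclic one. Bauland et al.~\cite{Bau} label the worlds of the layered structure with the clauses they satisfy. Demri and Schnoebelen~\cite{DS} expressed many variables by one variable and $\X$, or by two variables, $\F$ and alternation. They also reduced temporal depth by naming subformulas, in the manner of Tseitin~\cite{Tse}. Writing a computation as a single word with a local rule goes back at least to Meyer and Stockmeyer~\cite{MS}. Rybakov and Shkatov~\cite{RS} use a fixed machine to get hardness with one variable. Our contribution is to arrange these ingredients so that one lemma bounds the formula pathwidth in every case.

\subsection{Organization of this paper}

Section~\ref{sec:pre} fixes notation and proves the pathwidth lemma. Section~\ref{sec:res} treats satisfiability, then model checking, and ends with an overview. Section~\ref{sec:con} concludes.

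\section{Preliminaries}\label{sec:pre}

\subsection{Temporal Logic}

Formulas are built from variables by $\neg$, $\land$ and the temporal operators $\X,\F,\G,\U$. The connectives $\lor,\to,\leftrightarrow$ are abbreviations, and $\top$ is $\neg(p\land\neg p)$ for one reserved variable $p$. Formulas are evaluated at the positions $j\ge0$ of a \emph{word}, that is, an infinite sequence of sets of variables. At position $j$,
\begin{itemize}
\item $\X\alpha$ holds if $\alpha$ holds at $j+1$;
\item $\F\alpha$ (resp.\ $\G\alpha$) holds if $\alpha$ holds at some (resp.\ every) $j'\ge j$;
\item $\alpha\,\U\,\beta$ holds if $\beta$ holds at some $j'\ge j$ and $\alpha$ holds at $j,\dots,j'-1$.
\end{itemize}
A word satisfies a formula if the formula holds at position $0$. We write $\X^d$ for $d$ consecutive operators $\X$. The \emph{temporal depth} $\td$ is the nesting depth of temporal operators.

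A \emph{Kripke structure} $\A$ is a finite directed graph in which every vertex (\emph{world}) has a successor and is labelled with a set of variables. A \emph{run} is an infinite path from a designated root, and we identify it with its word of labels. Let $T\subseteq\{\X,\F,\G,\U\}$. For a formula $\varphi$ with temporal operators from $T$, the problem $\SAT(T)$ asks whether some word satisfies $\varphi$. The problem $\MC(T)$ asks whether all runs of a given structure satisfy $\varphi$.

\begin{proposition}[\cite{SC,DS}]\label{prop:classical}
Both problems are in PSPACE. If $T\subseteq\{\X\}$ or $T\subseteq\{\F,\G\}$, then $\SAT(T)$ is in NP and $\MC(T)$ is in coNP. For all other $T$, $\SAT(T)$ is PSPACE-hard.
\end{proposition}

Our five theorems use this proposition only for membership.

\subsection{Parameterised Complexity}

A \emph{parameterised problem} $(Q,\kappa)$ is a language $Q$ with a computable map $\kappa$ from instances to $\mathbb N$. It is in FPT if it can be decided in time $g(\kappa(u))\cdot|u|^{O(1)}$ on input $u$, for a computable $g$. The classes para-NP, para-coNP and para-PSPACE allow the same factor $g(\kappa(u))$ in the respective resource bound. An \emph{fpt-reduction} is a many-one reduction with such a runtime whose output parameter is bounded by a computable function of the input parameter.

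For the classes $\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\mathrm{W}[\mathrm{P}]$ see~\cite{DF}. We use two standard facts.
\begin{itemize}
\item \textsc{Dominating Set}, parameterised by the size of the set, is W[2]-complete~\cite{DF}.
\item Let $\mathcal C$ be NP, coNP or PSPACE. If a $\mathcal C$-hard problem reduces to $Q$ in polynomial time, and $\kappa$ is bounded by a constant on the instances produced, then $(Q,\kappa)$ is para-$\mathcal C$-hard~\cite{FG}.
\end{itemize}

\subsection{Structural Treewidth and Pathwidth}

A \emph{tree-decomposition} of a graph is a tree of vertex sets, called \emph{bags}, such that every edge lies within a bag and the bags containing any given vertex form a non-empty subtree. Its width is the largest bag size minus one. The \emph{treewidth} is the least possible width, and the \emph{pathwidth} is the least possible width when the tree is a path.

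As in~\cite{LM}, the \emph{syntax graph} of $\varphi$ is its syntax tree with all leaves for the same variable merged. Its treewidth and pathwidth are $\tw_\varphi$ and $\pw_\varphi$. For a structure $\A$, let $\pw_\A$ be the pathwidth of the underlying graph, $\Delta$ the maximum out-degree, and $\sigma:=\pw_\A+\Delta$.

Hardness is inherited by smaller parameters. Hence every lower bound below remains true if summands of the parameter are dropped, or if pathwidth is replaced by treewidth.

\begin{definition}[Local conjunction]
Let $s\ge1$. A conjunction $\beta_1\land\dots\land\beta_m$, bracketed from the left, is \emph{$s$-local} if
\begin{enumerate}
\item every $\beta_i$ has at most $s$ nodes, where a block $\X^d$ counts as one node, and
\item apart from at most $s$ \emph{global} variables, $\beta_i$ and $\beta_j$ share no variable when $|i-j|>s$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:local}
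An $s$-local conjunction and its negation have pathwidth $O(s^2)$.
\end{lemma}

\begin{proof}
First treat each block $\X^d$ as one node. Let $v_i$ be the root of $\beta_1\land\dots\land\beta_i$. The $i$-th bag consists of the global variables, the nodes of $\beta_{i-s},\dots,\beta_i$, and $v_{i-1},v_i$, ignoring indices below $1$. A leading negation goes into the last bag. These bags have size $O(s^2)$ and cover all edges. By the second condition, the bags containing any given node are consecutive.

Restoring the blocks replaces some edges by paths. For each such path $u_0,\dots,u_d$, take one of the above bags $B$ that contains $u_0$ and $u_d$, and insert after it the bags $B\cup\{u_{r-1},u_r\}$ for $r=1,\dots,d$. The width grows by at most two in total.
\end{proof}

The equivalences $\F\alpha\equiv\neg\G\neg\alpha\equiv\top\,\U\,\alpha$ and $\G\alpha\equiv\neg\F\neg\alpha$ preserve temporal depth and turn $s$-local conjunctions into $O(s)$-local ones. So we may use both $\F$ and $\G$ whenever $T$ contains one of $\F,\G,\U$.

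\section{Parameterised Complexity Results}\label{sec:res}

\subsection{Satisfiability}

\begin{theorem}\label{thm:sat}
If $T$ contains $\F$, $\G$ or $\U$, then $(\SAT(T),\td+\pw_\varphi)$ is para-NP-hard, and in particular W[1]-hard.
\end{theorem}

\begin{proof}
Let $\chi$ be a 3CNF formula over $x_1,\dots,x_n$. We encode an assignment $\theta$ as a word $\pi_\theta$ over two variables $t$ and $x$. Position $0$ is empty. Position $r\in\{1,\dots,n\}$ contains $t$ iff $r$ is odd, and $x$ iff $\theta(x_r)=1$. All later positions repeat position $n$.

Let $t_r$ be $t$ for odd $r$ and $\neg t$ for even $r$. Put $\alpha_{i,i}:=t_i\land x$ and $\alpha_{i,r}:=t_r$ for $r\ne i$, and let
\[
\xi_i:=\F\bigl(\alpha_{i,1}\land\F(\alpha_{i,2}\land\dots\land\F(\alpha_{i,n}\land\top)\dots)\bigr).
\]
On $\pi_\theta$, this formula asks for positions $0\le j_1\le\dots\le j_n\le n$ such that $\alpha_{i,r}$ holds at $j_r$. The variable $t$ forces $j_r\equiv r\pmod 2$. Thus $0<j_1<\dots<j_n\le n$, which means $j_r=r$. Hence
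\begin{equation}\label{eq:read}
\pi_\theta\models\xi_i\iff\theta(x_i)=1 .
\end{equation}

Now give every clause \emph{its own} names for the $\F$-subformulas of the $\xi_i$ that it needs. For each clause $C$ and each $x_i$ occurring in $C$, take fresh variables $y^C_{i,1},\dots,y^C_{i,n}$, and read $y^C_{i,n+1}$ as $\top$. Let $\beta^C_0$ be $C$ with each $x_i$ replaced by $y^C_{i,1}$, and put
\[
\beta^C_r:=\bigwedge_{x_i\text{ occurs in }C}\G\bigl(y^C_{i,r}\leftrightarrow\F(\alpha_{i,r}\land y^C_{i,r+1})\bigr)\qquad(1\le r\le n).
\]
Let $\psi$ be the conjunction that lists $\beta^C_0,\dots,\beta^C_n$ for one clause after another. It is computable in polynomial time and has temporal depth two. Its conjuncts have constant size, and $y^C_{i,r}$ occurs only in $\beta^C_{r-1}$ and $\beta^C_r$. So $\psi$ is $O(1)$-local with global variables $t,x,p$, and its pathwidth is bounded by Lemma~\ref{lem:local}.

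If a word satisfies $\psi$, downward induction on $r$ shows that $y^C_{i,r}$ agrees everywhere with the $r$-th $\F$-subformula of $\xi_i$. In particular $y^C_{i,1}$ agrees with $\xi_i$, whatever $C$ is. So the values of $\xi_1,\dots,\xi_n$ at position $0$ satisfy $\chi$. Conversely, let $\theta$ satisfy $\chi$. Extend $\pi_\theta$ by giving each $y^C_{i,r}$ the value of the subformula it names. By~\eqref{eq:read}, the resulting word satisfies $\psi$.
\end{proof}

Two propositions complete the picture for satisfiability. The first is due to Demri and Schnoebelen~\cite{DS}. The second corrects \cite[Theorem~20]{LM}.

\begin{proposition}\label{prop:sattd}
$(\SAT(T),\td)$ is para-NP-complete if $T\subseteq\{\X\}$ or $T\subseteq\{\F,\G\}$, and para-PSPACE-complete otherwise.
\end{proposition}

\begin{proof}
Depth zero is propositional satisfiability. In the second case $\G$ is available, so we can name every subformula by a fresh variable, using conjuncts such as $\G(y\leftrightarrow\X y')$ or $\G(y\leftrightarrow(y'\,\U\,y''))$, and assert the name of the whole formula. This preserves satisfiability and gives depth at most two. Now apply Proposition~\ref{prop:classical}.
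\end{proof}

\begin{proposition}\label{prop:satx}
$(\SAT(\X),\pw_\varphi)$ is para-NP-complete, while $(\SAT(\X),\td+\tw_\varphi)$ is in FPT.
\end{proposition}

\begin{proof}
A 3CNF formula $\chi(x_1,\dots,x_n)$ is satisfiable iff $\chi(\X^1x,\dots,\X^nx)$ is, and the latter formula is $O(1)$-local. This proves hardness, and membership holds by Proposition~\ref{prop:classical}.

For the second claim, replace each occurrence of a variable $y$ below exactly $d$ operators $\X$ by $y_d$. This multiplies bag sizes by at most $\td+1$. Then erase the operators $\X$, which contracts edges. The result is an equisatisfiable propositional formula, and propositional satisfiability is in FPT for the treewidth of the syntax graph~\cite{LMS}.
\end{proof}

\subsection{Model checking}

In each reduction we construct a structure and a formula $\psi$ such that the given instance is positive iff \emph{some} run satisfies $\psi$. Passing to $\neg\psi$ then reduces the complement of the given problem to $\MC$.

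Let $L_1,\dots,L_k$ be non-empty families of sets of variables. Their \emph{layered structure} has an unlabelled root as layer $0$. For $1\le i\le k$, layer $i$ has one world labelled $S$ for every $S\in L_i$. Each world has edges to all worlds of the next layer, and each world of layer $k$ has a loop. A run is thus a choice of one set from each family.

\begin{theorem}\label{thm:x}
If $\X\in T$, then $(\MC(T),\td+\pw_\varphi)$ is coW[2]-hard, and in particular coW[1]-hard.
\end{theorem}

\begin{proof}
Given a graph $H$ and $k\ge1$, use the vertices of $H$ as variables. Let each of $L_1,\dots,L_k$ be the family of closed neighbourhoods in $H$. A run of the layered structure satisfies
\[
\psi:=\bigwedge_{v\in V(H)}\bigl(\X^1v\lor\dots\lor\X^kv\bigr)
\]
iff its $k$ neighbourhoods cover $V(H)$. Such a run exists iff $H$ has a dominating set of size at most $k$. The formula has depth $k$, and it is $O(k)$-local because its conjuncts share no variable. By Lemma~\ref{lem:local} this is an fpt-reduction.
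\end{proof}

\begin{theorem}\label{thm:f}
If $T$ contains $\F$, $\G$ or $\U$, then $(\MC(T),\td+\pw_\varphi+\sigma)$ is para-coNP-hard.
\end{theorem}

\begin{proof}
Given a CNF formula $\chi$ over $x_1,\dots,x_n$, use its clauses $c_1,\dots,c_m$ as variables. For $1\le i\le n$, let $L_i$ consist of the set of clauses with the literal $x_i$ and the set of clauses with the literal $\neg x_i$. Some run of the layered structure satisfies
\[
\psi:=\F c_1\land\dots\land\F c_m
\]
iff $\chi$ is satisfiable. The formula has depth one and is $O(1)$-local. The structure has $\Delta\le2$, and bags of two consecutive layers show that $\pw_\A\le3$.
\end{proof}

For the PSPACE bounds, fix a deterministic one-tape machine $M$ for a PSPACE-complete language. On input $u$ it stays within its first $\ell\ge1$ cells, where $\ell$ is a polynomial in $|u|$. We may assume that $M$ accepts in a unique state while scanning a blank, and that a halting configuration is its own successor.

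Write a configuration as a separator followed by the $\ell$ cells, with the state attached to the scanned cell. Concatenating the successive configurations on input $u$ gives a sequence $z_0z_1z_2\dots$ over a fixed alphabet $\Gamma$. Then $M$ accepts iff a certain letter $\acc\in\Gamma$ occurs. Separators stay in place, and the next content of a cell is determined by that cell and its two neighbours. So, with $n:=\ell+2$, there is a map $f\colon\Gamma^3\to\Gamma$ depending only on $M$ such that
\begin{equation}\label{eq:rule}
z_{j+n}=f(z_j,z_{j+1},z_{j+2})\qquad\text{for all }j\ge0 .
\end{equation}
The prefix $z_0\dots z_n$ is computable in polynomial time, and by~\eqref{eq:rule} it determines the whole sequence.

For $N\ge1$, let $\A_N$ be the structure with worlds $\mathbb Z_N\times\Gamma$, root $(0,z_0)$, and all edges $(i,a)\to(i+1,b)$. The world $(i,a)$ is labelled with the two variables $q_i$ and $a$. The runs spell all sequences over $\Gamma$ that begin with $z_0$, while the $q_i$ count positions modulo $N$.

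\begin{theorem}\label{thm:xf}
If $T$ contains $\X$ and one of $\F,\G$, then $(\MC(T),\nVar+\pw_\varphi+\sigma)$ is para-PSPACE-complete.
\end{theorem}

\begin{proof}
Consider the following formula, read as one long conjunction:
\begin{equation}\label{eq:psi}
\psi:=\F\,\acc\ \land\ \bigwedge_{i=0}^{n}\X^iz_i\ \land\bigwedge_{a,b,c\in\Gamma}\G\bigl((a\land\X b\land\X^2c)\to\X^nf(a,b,c)\bigr).
\end{equation}
By~\eqref{eq:rule}, a run of $\A_N$ satisfies the two big conjunctions iff it spells $z_0z_1\dots$. So some run satisfies $\psi$ iff $M$ accepts. The formula has only the constantly many variables in $\Gamma$, and it is $O(1)$-local with all of them global. The structure $\A_1$ has constant size. Membership holds by Proposition~\ref{prop:classical}.
\end{proof}

\begin{theorem}\label{thm:u}
If $\U\in T$, then $(\MC(T),\td+\pw_\varphi+\sigma)$ is para-PSPACE-complete.
\end{theorem}

\begin{proof}
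We rewrite~\eqref{eq:psi}. Let $[i,\alpha]:=(\neg q_i)\,\U\,(q_i\land\alpha)$, with $i$ taken modulo $N$. It says that $\alpha$ holds at the first position, from the present one on, that carries $q_i$. So on runs of $\A_N$,
\begin{equation}\label{eq:clock}
[i+d,\alpha]\text{ agrees with }\X^d\alpha\text{ wherever $q_i$ holds, provided that }0\le d<N .
\end{equation}
Take $N:=n+1$. By~\eqref{eq:clock}, a run satisfies $\psi$ iff it satisfies $\F\,\acc\land\beta_0\land\dots\land\beta_n$, where
\[
\beta_i:=[i,z_i]\land\bigwedge_{a,b,c\in\Gamma}\G\Bigl(\bigl(q_i\land a\land[i+1,b]\land[i+2,c]\bigr)\to[i+n,f(a,b,c)]\Bigr).
\]
Each $\beta_i$ has constant size and depth two. As $i+n\equiv i-1\pmod N$, a variable $q_j$ with $2\le j<n$ occurs only in $\beta_{j-2},\dots,\beta_{j+1}$. Only constantly many other variables occur, so the conjunction is $O(1)$-local. The structure has $\Delta=|\Gamma|$, and the bags $\{0,i,i+1\}\times\Gamma$ for $0\le i<n$ show that $\pw_\A<3|\Gamma|$. Membership again holds by Proposition~\ref{prop:classical}.
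\end{proof}

This completes the proof of the five main bounds. The same structures also give the bounds for few variables, which \cite{LM} takes from~\cite{DS}.

\begin{proposition}\label{prop:var}
$(\MC(T),\nVar+\tw_\varphi+\sigma)$ is para-coNP-hard for every non-empty $T$, and para-PSPACE-hard if $\U\in T$.
\end{proposition}

\begin{proof}
Deleting the variables from a syntax graph leaves a forest, so $\tw_\varphi\le\nVar+1$. The words $\pi_\theta$ from Theorem~\ref{thm:sat} are the runs of a layered structure with at most two worlds per layer. Each of $\chi(\X^1x,\dots,\X^nx)$ and $\chi(\xi_1,\dots,\xi_n)$ holds on $\pi_\theta$ iff $\theta$ satisfies $\chi$. This gives the first claim.

For the second, use $\A_2$ and split each conjunct $\G\alpha$ of~\eqref{eq:psi} into $\G(q_0\to\alpha)\land\G(q_1\to\alpha)$. Every $\X^da$ is now evaluated at positions of a known parity $i$. By~\eqref{eq:clock} it can be replaced by $[i+1,[i+2,\dots[i+d,a]\dots]]$, which has size $O(d)$ and adds only the variables $q_0,q_1$.
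\end{proof}

It remains to record the upper bounds. Part~(a) below is from~\cite{LM}. Part~(b) corrects \cite[Theorem~30]{LM}; as we recall, its statement for fixed depth is already in~\cite{DS}.

\begin{proposition}\label{prop:upper}
(a) $(\MC(\X),\td)$ is in coW[P], and $(\MC(\X),\td+\Delta)$ is in FPT.

(b) If $\U\notin T$, then $(\MC(T),\td+\Delta)$ is in para-coNP, and $\MC(T)$ is in coNP for each fixed temporal depth.
\end{proposition}

\begin{proof}
Let $k=\td$. In (a) only the first $k$ steps of a run matter. Guess a counterexample with $O(k\log|\A|)$ bits, or try all of the at most $\Delta^k$ possibilities.

For (b), note that $\X$ commutes with $\neg,\land,\F,\G$. Pushing it inwards gives an $\{\F,\G\}$-formula over atoms $\X^dy$ with $d\le k$. Form the structure whose worlds are the walks $(w_0,\dots,w_k)$ of $\A$, with edges $(w_0,\dots,w_k)\to(w_1,\dots,w_{k+1})$. Label $(w_0,\dots,w_k)$ with the atom $\X^dy$ iff $w_d$ carries $y$. This structure has at most $|\A|\cdot\Delta^k$ worlds. It suffices to check the new formula from all worlds in which $w_0$ is the root of $\A$, which is a coNP question by Proposition~\ref{prop:classical}.
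\end{proof}

Table~\ref{tab:all} gives an overview. For the parameter $|\varphi|$, model checking is in FPT for every $T$ by the algorithm of Lichtenstein and Pnueli~\cite{LP}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
$\SAT$ & $\td$ & $\td+\pw_\varphi$ & $\pw_\varphi$\\
\midrule
$\X$ & para-NP-c. & FPT & para-NP-c.\\
$\F$ & para-NP-c. & para-NP-c. & para-NP-c.\\
$\X,\F$ & para-PSPACE-c. & para-NP-h. & para-NP-h.\\
with $\U$ & para-PSPACE-c. & para-NP-h. & para-NP-h.\\
\midrule
$\MC$ & $\td$ or $\td+\pw_\varphi$ & $\td+\Delta$ or $\td+\pw_\varphi+\sigma$ & $\nVar+\tw_\varphi+\sigma$\\
\midrule
$\X$ & coW[2]-h., in coW[P] & FPT & para-coNP-c.\\
$\F$ & para-coNP-c. & para-coNP-c. & para-coNP-c.\\
$\X,\F$ & para-coNP-h. & para-coNP-c. & para-PSPACE-c.\\
with $\U$ & para-PSPACE-c. & para-PSPACE-c. & para-PSPACE-c.\\
\bottomrule
\end{tabular}
\caption{The resulting classification (h.\ for hard, c.\ for complete). The operator $\G$ may replace or accompany $\F$, and treewidth may replace pathwidth.}\label{tab:all}
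\end{table}

\section{Conclusion}\label{sec:con}

The five main lower bounds of L\"uck and Meier follow from Boolean satisfiability, \textsc{Dominating Set} and one fixed polynomial-space machine, with a single argument for formula pathwidth. Small width restricts how many variables the parts of a formula share. It does not restrict how much those variables carry over time, or what the labels of a structure encode.

The paper~\cite{LM} closes by suggesting that one bound the treewidth of the formula and of the structure simultaneously. Model checking remains coNP-hard under these bounds for every non-empty operator set (Proposition~\ref{prop:var}). If $\F$, $\G$ or $\U$ is present, this holds even at constant temporal depth (Theorem~\ref{thm:f}). A search for tractable parameters could therefore turn to measures that take the labelling into account.

\end{document}
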